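# Limits of Instance-Optimal Frontier Search for Monotone Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier search selects safe kernel hyper-parameters by minimizing a monotone Lipschitz objective under a monotone black-box constraint. Its published guarantee is a worst-case rate for two parameters. We ask how close any method can come to the *shortest certificate* of the instance at hand, with exact evaluations, tolerance $\epsilon$ and a fixed number $d\ge2$ of parameters. We construct instances on which every randomized method loses a factor $(\log 1/\epsilon)^{\max\{1,\lfloor d/2\rfloor-1\}-o(1)}$ in the number of queries. We also give a method, efficient in queries but not in computation, that loses at most $(\log 1/\epsilon)^{d/2+o(1)}$. The optimal exponent is thus determined to within $3/2$ in every dimension, and a sharper form of the upper bound shows that it equals one for $d=2,3$. The upper bound rests on an inequality for weighted dominance graphs whose exponent is optimal in every even dimension.

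## 1 Introduction

Safe Bayesian optimization needs confidence intervals that are both reliable and narrow. Rothfuss, Koenig, Rupenyan and Krause [1] obtain them by minimizing the average predictive standard deviation of a Gaussian process subject to a calibration constraint. They treat both quantities as monotone in two kernel parameters. Each evaluation then excludes an orthant of the search domain, and their *frontier search* reaches accuracy $\epsilon$ with $O(\epsilon^{-1.59})$ evaluations. A kernel with several lengthscales leads to the same problem in higher dimension, where worst-case rates are prohibitive. On a particular instance, however, a few well-placed evaluations may settle everything. The strongest possible improvement of frontier search would match this number on every instance.

We show that this improvement is impossible, and we determine approximately how close one can get. The unavoidable overhead is
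$$(\log 1/\epsilon)^{d/2+O(1)},$$
where the $O(1)$ is bounded by an absolute constant as $\epsilon\to0$ with $d$ fixed. This holds for verifying a lower bound on the optimum and, with a suitably modified benchmark, for finding a near-optimal point. The lower bound hides a random cover among orthants that barely overlap. The upper bound shows that, whenever a short certificate exists, some query excludes many of the remaining candidates with reasonable probability.

## 2 Related Work

**Monotone search.** Pruning by orthants underlies monotonic optimization [2]. Searching a monotone array with side $n$ takes order $n^{d-1}$ queries in the worst case, for fixed $d\ge2$ [3]. This already points to $d-1$ as the worst-case exponent of frontier search, and we claim no novelty for that exponent.

**Instance-dependent guarantees.** Demaine, López-Ortiz and Munro [4] compare set intersection algorithms with the shortest proof of their output. Related guarantees exist for certified Lipschitz optimization [5, 6] and for approximating univariate monotone functions [7]. Closest to our setting are the box certificates of Abo Khamis, Ngo, Ré and Rudra [8]. Their dyadic decomposition can be adapted to verification: an orthant splits into $O(\log^d 1/\epsilon)$ dyadic boxes, and each point lies in that many dyadic boxes. This gives an overhead of $O(\log^{2d}1/\epsilon)$. We reduce the exponent to $d/2$ and prove that the coefficient $1/2$ is optimal. We know of no earlier super-logarithmic lower bound for this problem.

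**Incidences with boxes.** Chazelle [9] constructed many boxes that pairwise share at most one point of a given set; see also Chan and Har-Peled [10]. Our lower bound uses such a configuration, in the polynomial form of Faure's nets [11]. For $n$ points and $n$ orthants whose incidence graph has no $K_{k,k}$, Chalermsook, Orgo and Zarsav [12] prove an $O(kn\log^{d-3}n)$ incidence bound when $d\ge3$. Our upper bound needs a weighted statement about large bicliques, similar in spirit to the Mnets of Mustafa and Ray [13].

## 3 Problem Statement and Background

### 3.1 Problem Statement

Let $\mathcal Z=[0,1]^d$, ordered coordinatewise. An *instance* consists of non-decreasing functions $s,c:\mathcal Z\to\mathbb R$, where $s$ is 1-Lipschitz in the maximum norm. A point is *feasible* if $c(z)\ge1$, and
$$s^*=\inf\{s(z):c(z)\ge1\}.$$
A query at $z$ returns $s(z)$ and $c(z)$. We write $\downarrow\! z$ and $\uparrow\! z$ for the orthants below and above $z$, and extend this notation to sets by taking unions. Throughout, $d\ge2$ is fixed and
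$$\Lambda=\log(1/\epsilon),\qquad m=\lfloor d/2\rfloor,\qquad \kappa=\frac{d(m-1)}{2m}\le\frac d2-1 .$$

### 3.2 Certificates and Competitive Ratios

**Definition 1 (Certificate).** A *cover* is a pair of finite sets $(\mathcal A,\mathcal B)$ with $\downarrow\!\mathcal A\,\cup\uparrow\!\mathcal B=\mathcal Z$. Its size is $|\mathcal A|+|\mathcal B|$. It *certifies level $\tau$* if all points of $\mathcal A$ are infeasible and $s\ge\tau$ on $\mathcal B$. Let $N_\tau$ be the smallest size of such a cover.

Querying these points proves that $s^*\ge\tau$. No other proof is much shorter, even one that uses the Lipschitz property.

**Lemma 1.** *If every instance consistent with $k$ observed queries has $s^*\ge\tau$, then $N_\tau\le2k$.*

**Verification.** A *verifier* receives $\tau$ and $\epsilon$. It must accept with probability at least $2/3$ if $s^*\ge\tau$, and with probability at most $1/3$ if $s^*<\tau-\epsilon$. Its ratio is the supremum of $\mathbb E[\text{queries}]/N_\tau$ over all levels and instances with $N_\tau<\infty$. Let $\rho^{\rm ver}_d(\epsilon)$ be the infimum of this ratio over verifiers.

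**Search.** Suppose $s^*<\infty$. A *solution* is a feasible point with $s\le s^*+2\epsilon$. Since a lucky guess finds a solution in one query, the benchmark must account for locating it. Let $N^+$ be the smallest size of a cover that certifies level $s^*+\epsilon$ once all solutions are declared infeasible. Such a cover necessarily contains a solution.

A *search method with ratio $\rho$* receives $\epsilon$ and an integer $N$, and makes at most $\rho N$ queries. Whenever $N^+\le N$, it must query a solution with probability at least $3/4$. Let $\rho^{\rm find}_d(\epsilon)$ be the infimum of such ratios.

## 4 Hiding a Short Certificate

**Theorem 1.** *For every $d\ge2$ there is $c_d>0$ such that, for all sufficiently small $\epsilon$,*
$$\min\{\rho^{\rm ver}_d(\epsilon),\rho^{\rm find}_d(\epsilon)\}\ \ge\ c_d\max\Big\{\Lambda,\ \frac{\Lambda^{m-1}}{(\log\Lambda)^{m+1}}\Big\}.$$

The first term is the cost of binary search. For the second, we fix a set $P$ of points with small objective value, any of which might be feasible. We arrange $P$ into *blocks* of $R\asymp(\Lambda/\log\Lambda)^{m-1}$ points, each cut out by an orthant. Every point lies in about $R$ blocks, and two blocks share at most one point.

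We make the orthant of each block infeasible with probability about $(\log R)/R$. These orthants cover almost all of $P$, so a certificate needs only about $|P|(\log R)/R$ of them. An algorithm can test just one block per query, and therefore excludes only $O(\log R)$ points per query on average.

One difficulty remains: the certificate must also cover the rest of the domain, which could cost more than $|P|$. We resolve it by repeating the configuration periodically. Non-membership in $P$ is witnessed by two of the $m$ underlying coordinates, so many copies share each witness. Appendix B gives the proof.

## 5 Frontier Search with Nearly Optimal Overhead

### 5.1 Large bicliques in dominance graphs

A *dominance graph* is a finite nonempty edge set $E\subseteq P\times Q$ with positive vertex weights $\mu$ on $P$ and $\nu$ on $Q$. Its vertices have positions in $\{0,\dots,n\}^d$, not necessarily distinct, and $p\le q$ on every edge. For a nonempty $H\subseteq E$ with endpoint sets $P_H$ and $Q_H$, put
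$$w(H)=\sum_{(p,q)\in H}\mu(p)\nu(q),\qquad \operatorname{val}(H)=\frac{w(H)^2}{\mu(P_H)\,\nu(Q_H)} .$$
Thus $\operatorname{val}(H)$ is the product of the average weighted degrees of the two sides.

**Theorem 2.** *For $d\ge2$ and $\gamma>0$ there is a constant $C$ with the following property. Let $n\ge2$ and $K=C(\log n)^{\kappa+\gamma}$. Every dominance graph has sets $P'\subseteq P$ and $Q'\subseteq Q$ such that*

1. *$p\le q$ for all $p\in P'$ and $q\in Q'$;*
2. *each of $P'$ and $Q'$ lies in the neighborhood of a single vertex;*
3. *$\mu(P')\,\nu(Q')\ge\operatorname{val}(E)/K$.*

The proof, in Appendix C, looks for a short walk that starts at some $q$ and ends at some $p\ge q$. Every neighbor of $q$ then lies below every neighbor of $p$. We show that any real obstruction to such a walk ties together the edge lengths in at least two coordinates. Fixing one length scale then fixes two, which is why the exponent grows like $d/2$.

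### 5.2 Choosing queries via a covering game

Let $n=\lceil2/\epsilon\rceil$ and $\mathcal G=\{0,1/n,\dots,1\}^d$, and take $K\ge1$ from Theorem 2. For $V\subseteq\mathcal G$, define the *gain* of a query $z$ against a pair $(\mathcal A,\mathcal B)$ as
$$\max\big\{|V\cap\downarrow\! z|\cdot\mathbb 1[z\in\downarrow\!\mathcal A],\ \ |V\cap\uparrow\! z|\cdot\mathbb 1[z\in\uparrow\!\mathcal B]\big\}.$$

**Lemma 2.** *For every nonempty $V\subseteq\mathcal G$ and $N\ge1$, there is a distribution $\pi_{V,N}$ on $\mathcal G$ with expected gain at least $|V|/(4KN)$ against every pair $\mathcal A,\mathcal B\subseteq\mathcal G$ of total size at most $N$ whose orthants cover $V$.*

The algorithm keeps a bound $\lambda(g)$ for every grid point. It equals $+\infty$ if $g$ lies below an infeasible query. Otherwise, it is the largest $s(z)$ among queries $z\le g$, or $-\infty$ if there is none.

> **Algorithm 1: Best-First Frontier Search**
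>
> **Input:** tolerance $\epsilon$, size parameter $N$
>
> 1. Set $I=\lfloor\log_2|\mathcal G|\rfloor$ and $T=\lceil16KN\rceil\cdot\lceil\log_2(4I+4)\rceil$.
> 2. For $i=I,I-1,\dots,0$, repeat $T$ times:
>    - Let $V$ consist of $2^i$ grid points with the smallest $\lambda$.
>    - Query $z\sim\pi_{V,N}$ and update $\lambda$.
>
> **Return:** $\hat\lambda=\min_g\lambda(g)$ and the best feasible query, if any

**Theorem 3.** *Algorithm 1 makes $O_{d,\gamma}(N\Lambda^{1+\kappa+\gamma}\log\Lambda)$ queries, and always $s^*\ge\hat\lambda-\epsilon/2$. If $N_\tau\le N$, then $\hat\lambda\ge\tau$ with probability at least $3/4$. If $N^+\le N$, it returns a solution with probability at least $3/4$. Consequently, for fixed $d\ge2$ and $\epsilon\to0$,*
$$\max\{\rho^{\rm ver}_d(\epsilon),\rho^{\rm find}_d(\epsilon)\}\le\Lambda^{1+\kappa+o(1)}\le\Lambda^{d/2+o(1)} .$$
*The verifier attaining this bound never errs.*

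Theorems 1 and 3 give the following exponents of $\Lambda$, up to $o(1)$.

| $d$ | 2, 3 | 4 | 5 | 6 | 7 | even $d\ge4$ |
|---|---|---|---|---|---|---|
| Lower bound | 1 | 1 | 1 | 2 | 2 | $d/2-1$ |
| Upper bound | 1 | 2 | 9/4 | 3 | 10/3 | $d/2$ |

The benchmark $N^+$ is always $O(\epsilon^{1-d})$. To see this, take the maximal grid points with $s\le s^*+2\epsilon$ and the minimal grid points with $s\ge s^*+\epsilon$. These two antichains cover every grid cell. For $d=2$, Algorithm 1 therefore needs only $\epsilon^{-1}\Lambda^{1+o(1)}$ queries in the worst case.

## 6 Summary and Discussion of Limitations

No version of frontier search matches the shortest certificate on every instance. The best overhead is a power of $\log(1/\epsilon)$ whose exponent grows at the rate of one for every two parameters.

For $d\ge4$ we do not determine this exponent exactly. The gap is one in even dimension and less than $3/2$ in odd dimension. Our hard instances are general monotone pairs, as in the analysis of [1], and we do not show that they arise from calibration data. Finally, Algorithm 1 obtains its query distributions from very large finite games, and the constant in Theorem 2 comes from a compactness argument. We make no claim about running time or practical performance.

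## Appendix A: Certificates

**Proof of Lemma 1.** Let $z_1,\dots,z_k$ be the queries, and let $\bar c=\max\{1,c(z_1),\dots,c(z_k)\}$. Define
$$c^+(z)=\min\big(\{\bar c\}\cup\{c(z_i):z_i\ge z\}\big),\qquad s^-(z)=\max_i\big(s(z_i)-\|(z_i-z)_+\|_\infty\big).$$
This is an instance consistent with the observations, and $s^-\le s$.

Let $\mathcal A$ be the set of infeasible queries. Every $z\notin\downarrow\!\mathcal A$ is feasible for $c^+$, so $s^-(z)\ge\tau$. The set on which the $i$-th term of $s^-$ is at least $\tau$ is either empty or an orthant $\uparrow\! b_i$, and then $s(b_i)\ge s^-(b_i)\ge\tau$. These points $b_i$ complete the certificate. ∎

## Appendix B: Proof of the Lower Bound

### B.1 From grids to Lipschitz instances

Let $M$ be an integer with $1\le M\le1/(3\epsilon)$, and let $\Gamma=\{0,\dots,M\}^d$. Take a nonempty up-set $F\subseteq\Gamma$ and a down-set $G\subseteq\Gamma$ disjoint from $F$. With $W=\{z\in\mathcal Z:\lfloor Mz\rfloor\notin G\}$, define
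$$c(z)=\mathbb 1[\lfloor Mz\rfloor\in F],\qquad s(z)=-\min\{1/M,\operatorname{dist}_\infty(z,W)\},\qquad\tau=2\epsilon-1/M .$$
Since $W$ is an up-set, this is an instance. We call it the *base instance*. Its feasible points lie in $W$, so $s^*=0>\tau$.

**Certificates.** Suppose $\Gamma$ is covered by some lower orthants $\downarrow\! a$ and upper orthants $\uparrow\! b$, with all $b\notin G$. For $t\in\{\epsilon,2\epsilon\}$, define coordinatewise
$$a^t=\min\{a/M+t,\,1\},\qquad b^t=\max\{(b-1)/M+t,\,0\}. \tag{1}$$
These points form a cover of $\mathcal Z$: a point $z$ is covered by the orthant corresponding to one that covers $\lceil M(z-t)\rceil\in\Gamma$. Moreover, $\lfloor Ma^t\rfloor=a$ and $s(b^t)\ge t-1/M$. If all $a\notin F$, the choice $t=2\epsilon$ therefore certifies level $\tau$.

**Hidden optima.** For $p\in G$, the *$p$-instance* replaces $F$ by $F\,\cup\uparrow\! p$. Its optimum is $s(p/M)=-1/M<\tau-\epsilon$.

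Say that a query $z$ *clears* $p$ if $\lfloor Mz\rfloor\ge p$ and $\lfloor Mz\rfloor\notin F$. The base instance and the $p$-instance differ only at such queries. This has two consequences.

- On the base instance, a verifier clears $p$ with probability at least $1/3$.
- Every solution of the $p$-instance has $s<0$, so it clears $p$. If a search method finds one, its run on the base instance with the same random seed clears $p$.

### B.2 The logarithmic term

Let $M=\lfloor1/(3\epsilon)\rfloor$ and draw $i$ uniformly from $\{0,\dots,M-1\}$. Set $G=\{g:g_1\le i\}$, $F=\Gamma\setminus G$ and $p=(i,0,\dots,0)$. Apply (1) to $a=(i,M,\dots,M)$ and $b=(i+1,0,\dots,0)$. With $t=2\epsilon$, this gives $N_\tau\le2$ for the base instance. With $t=\epsilon$, it gives $N^+\le2$ for the $p$-instance.

A verifier, or a search method with $N=2$, must therefore query a point with $\lfloor Mz_1\rfloor=i$ with probability at least $1/3$. Every other query returns $(-1/M,0)$ or $(0,1)$. For a fixed seed, the first $k$ queries can thus succeed for fewer than $2^k$ values of $i$. With $k=\lfloor\log_2(M/6)\rfloor$, the method makes more than $k$ queries with probability at least $1/6$.

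Both ratios are therefore $\Omega(\Lambda)$. This proves Theorem 1 for $m\le2$, so assume from now on that $m\ge3$.

### B.3 Points and blocks

For $h\ge1$, let $D=\binom{h+m-1}{m-1}\ge m$. Choose a prime $R\in[D,2D]$ and put $n_0=R^{h+1}$.

For a polynomial $f\in\mathbb F_R[X]$ of degree at most $h$ and for $i=1,\dots,m$, expand $f=\sum_{t=0}^h f_{i,t}(X-i)^t$. Reading the coefficients as base-$R$ digits, define
$$x_i(f)=\sum_{t=0}^h f_{i,t}R^{h-t}.$$
Each $x_i$ is a bijection onto $\{0,\dots,n_0-1\}$. Put $M=n_0^3-1$ and
$$P=\big\{x(f)+n_0u:\ \deg f\le h,\ u\in\{0,\dots,n_0^2-1\}^m\big\},\qquad |P|=n_0^{2m+1}.$$

A *block* is obtained by fixing $u$, a *shape* $(k_1,\dots,k_m)$ of non-negative integers with sum $h$, and the residue of $f$ modulo $\prod_i(X-i)^{k_i}$. Blocks have three properties.

- Each block has $R$ points, and each point lies in $D$ blocks, one of each shape.
- Each block is the intersection of $P$ with a box, because it prescribes $u$ and the first $k_i$ digits of each $x_i(f)$.
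- Distinct blocks share at most one point. Blocks of the same shape are disjoint, and for different shapes the least common multiple of the moduli has degree greater than $h$.

Embed $\{0,\dots,M\}^m$ in $\Gamma$ by the standard map
$$\phi(x)=(x_1,M-x_1,\dots,x_m,M-x_m),$$
appending a last coordinate $M$ if $d$ is odd. We identify $P$ with its image, which is an antichain. The points of $P$ below the coordinatewise maximum of a block are exactly that block.

Declare each block *open* independently with probability $\xi=(\ln R)/D\le1$. Let $G=\downarrow\! P$. Let $F$ consist of those $g$ for which $P\,\cap\downarrow\! g$ has at least two points and is not contained in an open block. This is a nonempty up-set disjoint from $G$.

Finally, take $h=\lfloor c\Lambda/\log\Lambda\rfloor$ with $c=c(d)>0$ small enough that $3\epsilon M\le1$. Then $R\asymp(\Lambda/\log\Lambda)^{m-1}$.

### B.4 A short certificate exists

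Write $\sigma_i(g)=g_{2i-1}+g_{2i}$. We cover each $g\in\Gamma$ by an orthant $\downarrow\! a$ with $a\notin F$, or by an orthant $\uparrow\! b$ with $b\notin G$.

1. **Some $\sigma_i(g)<M$.** Use $a\ge g$ with $\sigma_i(a)=M-1$ and all other coordinates $M$. No point of $P$ lies below $a$. There are $mM$ such points $a$.
2. **Some $\sigma_i(g)>M$.** Use $b\le g$ with $\sigma_i(b)=M+1$ and all other coordinates zero. No point of $P$ lies above $b$. There are $mM$ such points $b$.

In the remaining cases, $g$ agrees with some $\phi(x)$ on the first $2m$ coordinates.

3. **$x\notin P$.** There is a unique $f$ with $x_1(f)\equiv x_1\pmod{n_0}$, and $x_i(f)\not\equiv x_i$ for some $i$. Let $b$ agree with $g$ on the first and $i$-th coordinate pairs and vanish elsewhere. Any $\phi(x')\ge b$ has $x'_1=x_1$ and $x'_i=x_i$, so $x'\notin P$. Hence $b\notin G$. There are at most $mn_0^6$ such points $b$.
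4. **$x\in P$.** Let $a$ be the coordinatewise maximum of an open block containing $x$. If there is none, let $a=\phi(x)$.

The first three cases use at most $3mn_0^6\le3m|P|/R$ points, because $m\ge3$. In expectation, there are $|P|(\ln R)/R$ open blocks, and at most $|P|(1-\xi)^D\le|P|/R$ points lie in none. The expected size of the cover is therefore at most
$$\bar N=(3m+1+\ln R)\,|P|/R .$$
By (1), $\mathbb E N_\tau\le\bar N$.

For the $p$-instance with $p\in P$, replace each open block containing $p$ by its individual points. This adds at most $RD\le\bar N$ points, and $p$ is now the only point $a$ of the cover with $a\ge p$. Apply (1) with $t=\epsilon$, and note that $p^\epsilon$ is a solution. By Markov's inequality, $N^+\le5\bar N$ with probability at least $3/4$.

### B.5 The certificate is hard to find

A query *tests* a block if the points of $P$ below $\lfloor Mz\rfloor$ number at least two and all lie in that block. Each query tests at most one block. The objective is not random, so the answer on the base instance depends only on the state of the tested block, if there is one.

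A block tested for the first time is therefore open with conditional probability $\xi$. A query that clears more than one point of $P$ must test an open block. Hence a method making $k$ queries in expectation clears at most
$$(1+\xi R)\,k\le(1+2\ln R)\,k$$
distinct points of $P$ in expectation.

A verifier with ratio $\rho$ has $k\le\rho\bar N$ and clears each point with probability at least $1/3$. A search method with ratio $\rho$, run with $N=\lceil5\bar N\rceil$, has $k\le6\rho\bar N$ and clears each point with probability at least $9/16$. In both cases,
$$\rho\ \ge\ \frac{|P|}{18(1+2\ln R)\bar N}=\Omega_d\Big(\frac{R}{\ln^2R}\Big)=\Omega_d\Big(\frac{\Lambda^{m-1}}{(\log\Lambda)^{m+1}}\Big).$$
This proves Theorem 1. ∎

## Appendix C: Proof of the Biclique Inequality

### C.1 Extremal graphs and rising walks

Shift every position in $Q$ by $(\frac12,\dots,\frac12)$. This does not change which pairs satisfy $p\le q$. Every edge $e=(p,q)$ now has lengths $\ell_j(e)=q_j-p_j\in[\frac12,n+\frac12]$. Define
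$$L_j(H)=\max\Big\{1,\ \max_H\log_2\ell_j-\min_H\log_2\ell_j\Big\},\qquad\theta=\frac{\kappa+\gamma}{d}>\frac{m-1}{2m}.$$
Choose a nonempty $H^0\subseteq E$ maximizing $\operatorname{val}(H^0)/\prod_jL_j(H^0)^\theta$, and write $L_j=L_j(H^0)$. Then
$$\operatorname{val}(H^0)\ge\frac{\operatorname{val}(E)}{(\log_2(2n+1))^{\kappa+\gamma}},$$
and every nonempty $H'\subseteq H^0$ satisfies
$$\operatorname{val}(H')\le\operatorname{val}(H^0)\prod_j\big(L_j(H')/L_j\big)^\theta. \tag{2}$$

It suffices to find sets satisfying items 1 and 2 of Theorem 2 with $\mu(P')\nu(Q')\ge c\operatorname{val}(H^0)$, where $c=c(d,\theta)>0$. Suppose there is no such constant. Then there is a sequence of graphs $H^0$ satisfying (2) for which the best value of $\mu(P')\nu(Q')/\operatorname{val}(H^0)$ tends to zero. We suppress the sequence index, and all statements about finite graphs refer to sufficiently large indices.

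A walk from $q\in Q$ to $p\in P$ *rises on* $S\subseteq\{1,\dots,d\}$ if $q_j\le p_j$ for all $j\in S$. Walks may repeat edges. Given a sequence of subgraphs $H$, call $S$ *blocked* if the smallest number of steps in a walk of $H$ rising on $S$ tends to infinity. This number is infinite if there is no such walk.

Consider all subsequences and all choices of $H\subseteq H^0$ for which $w(H)/w(H^0)$ is bounded away from zero. Fix a choice with the largest number of blocked sets. The *mass* of a set of edges will mean its weight divided by $w(H)$.

**Lemma 3.** *Suppose $S$ is not blocked and $\delta>0$. Then there is $k$ such that, for all large indices, every subgraph of $H$ with mass at least $\delta$ contains a walk of at most $k$ steps rising on $S$.*

*Proof.* Otherwise, choose counterexamples for $k=1,2,\dots$ at increasing indices. They block $S$, together with every set that was already blocked. This contradicts the choice of $H$. ∎

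Call a coordinate $j$ *active* if $\{j\}$ is not blocked.

**Lemma 4.** *If $j$ is active, then $L_j\to\infty$.*

*Proof.* Otherwise, along a subsequence, all lengths $\ell_j$ lie in some interval $[a,Ca]$ with $C$ fixed. Translate the lattice $3Ca\mathbb Z$ uniformly at random, and keep the edges for which $(p_j,q_j)$ contains a lattice point. Some translate keeps mass at least $1/(3C)$.

Adjacent kept edges contain the same lattice point. Along any walk of kept edges, this point separates the vertices of $P$ from those of $Q$. No such walk rises on $\{j\}$, which contradicts Lemma 3. ∎

### C.2 The limiting distribution of edge lengths

Give each edge a *label* $x(e)\in[0,1]^d$ by
$$x_j(e)=\big(\log_2\ell_j(e)-\min_{H^0}\log_2\ell_j\big)/L_j .$$
By Lemma 4, a fixed positive gap between two labels in an active coordinate makes the ratio of the corresponding lengths tend to infinity.

Draw an edge $(p,q)$ of $H$ according to mass, and let $x$ be its label. Let $\alpha$ be the conditional law of the label given $q$, and $\beta$ the conditional law given $p$. With the weak topology on measures, $(x,\alpha,\beta)$ takes values in a compact metric space. Pass to a subsequence along which it converges in distribution, and write $\mathbb P$ for the limit law. We use two standard facts.

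- Under $\mathbb P$, the law of $x$ given $\alpha$ is $\alpha$, and its law given $\beta$ is $\beta$. Indeed, $\mathbb E[f(x)g(\alpha)]=\mathbb E[\alpha(f)g(\alpha)]$ passes to the limit for continuous $f,g$.
- The limit probability of an open event is at most the lower limit of its masses in the finite graphs. For open $U$, the event $\{\alpha(U)>\eta\}$ is open.

Subscripts denote coordinate projections and marginals. Put $U_J(x,r)=\{y:\|y_J-x_J\|_\infty<r\}$.

**Lemma 5.** *There is $C$ such that, for all nonempty sets $J$ of active coordinates, all $r\in(0,1)$ and all $u,v>0$,*
$$\mathbb P\big[\alpha(U_J(x,r))>u,\ \beta(U_J(x,r))>v\big]\le C\sqrt{r^{\theta|J|}/(uv)} .$$
*In particular, for active $j$, almost surely $x_j$ is not an atom of both $\alpha_j$ and $\beta_j$.*

*Proof.* The event is open, so it suffices to bound its mass in the finite graphs. Partition its edges according to the cell containing $x_J$ in a grid of side $r$. Once $rL_j\ge1$ for all $j\in J$, inequality (2) gives $\operatorname{val}(H')\le r^{\theta|J|}\operatorname{val}(H^0)$ for each part $H'$.

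If $q$ belongs to a part, its measure $\alpha$ gives mass greater than $u$ to the $3^{|J|}$ cells centered on that part's cell. Hence $q$ belongs to at most $3^d/u$ parts. Likewise, each $p$ belongs to at most $3^d/v$ parts. By Cauchy–Schwarz,
$$\sum_{H'}w(H')\le\sqrt{r^{\theta|J|}\operatorname{val}(H^0)}\sum_{H'}\sqrt{\mu(P_{H'})\nu(Q_{H'})}\le3^d\sqrt{\frac{r^{\theta|J|}}{uv}}\;w(H^0).$$
Dividing by $w(H)$ proves the bound. For the last assertion, take $J=\{j\}$, let $r\to0$, and then let $u,v\to0$. ∎

### C.3 The structure of blocked sets

A *circuit* is an inclusion-minimal blocked set with at least two elements. All coordinates of a circuit are active.

**Lemma 6.** *For every circuit $S$, the projection of $\operatorname{supp}\alpha\cup\operatorname{supp}\beta$ to $S$ is almost surely a chain.*

*Proof.* Suppose that, with positive probability, a point of $\operatorname{supp}\alpha$ and a point of $\operatorname{supp}\beta$ are incomparable on $S$. By considering rational thresholds, we find fixed distinct $j,j'\in S$, numbers $t,t'$ and $\eta>0$ such that the sets
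$$U_1=\{y:y_j>t+\eta,\ y_{j'}<t'\},\qquad U_2=\{y:y_j<t,\ y_{j'}>t'+\eta\}$$
satisfy $\mathbb P[\alpha(U_1)>\eta,\ \beta(U_2)>\eta]>0$. In the finite graphs, this event has mass at least some $\delta_0>0$. Let $H_i$ consist of the edges of $H$ with labels in $U_i$. Put $\delta=\eta\delta_0/5$, and take $k$ from Lemma 3 that works for both $S\setminus\{j\}$ and $S\setminus\{j'\}$.

Call a walk *good* if it has at most $k$ steps and rises on $S\setminus\{j'\}$. In any subgraph, consider the vertices $q$ that start no good walk within that subgraph. The subgraph's edges at these vertices have mass less than $\delta$, since otherwise they would themselves contain a good walk.

Delete these edges from $H_1$ to obtain $H_1'$. Let $Q_{\rm bad}$ be the set of vertices of $Q$ that start no good walk in $H_1'$. Applying the same observation to $H_1'$ shows that the edges of $H_1$ at $Q_{\rm bad}$ have mass less than $2\delta$. Hence the event $\{q\in Q_{\rm bad},\ \alpha(U_1)>\eta\}$ has mass at most $2\delta/\eta$.

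From $q\notin Q_{\rm bad}$, follow a good walk in $H_1'$, return along its last edge $e_1$, and then follow a good walk in $H_1$. This is possible because $e_1$ was not deleted. The resulting walk lies in $H_1$, has at most $2k+1$ steps, and has displacement at least $\ell(e_1)$ on $S\setminus\{j'\}$.

The symmetric argument applies to $H_2$. On the event $\beta(U_2)>\eta$, apart from mass $2\delta/\eta$, the vertex $p$ ends a walk in $H_2$ that starts in $Q$ and has at most $2k+1$ steps. Its displacement on $S\setminus\{j\}$ is at least $\ell(e_2)$ for some $e_2\in H_2$.

Since $4\delta/\eta<\delta_0$, some edge $(p,q)$ admits both walks. Concatenate the walk ending at $p$, this edge, and the walk starting at $q$. The total displacement is positive on $S\setminus\{j,j'\}$. In coordinate $j$, the gain $\ell_j(e_1)$ exceeds the total length of any $2k+1$ edges of $H_2$. In coordinate $j'$, the gain $\ell_{j'}(e_2)$ exceeds that of any $2k+1$ edges of $H_1$. This walk has boundedly many steps and rises on $S$, a contradiction.

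Thus, almost surely, every point of one support is comparable on $S$ with every point of the other. Since $x\in\operatorname{supp}\beta$ almost surely, $x$ is comparable with all of $\operatorname{supp}\alpha$. Conditioning on $\alpha$ shows that $\alpha$-almost every point has this property. Comparability is a closed relation, so $\operatorname{supp}\alpha$ projects to a chain. The same holds for $\beta$. ∎

**Lemma 7.** *For every circuit $S$, almost surely $x_S$ is an atom of exactly one of $\alpha_S$ and $\beta_S$.*

*Proof.* By Lemma 5 it is not an atom of both. Suppose that, with positive probability, it is an atom of neither. The function $\sigma(y)=\sum_{j\in S}y_j$ is strictly increasing along the chain of Lemma 6. Hence $\sigma(x)$ is an atom of neither image measure.

The support of a measure on the line has only countably many points that are isolated from the left. Almost surely on our event, both image measures therefore give positive mass to every interval $(\sigma(x)-\delta,\sigma(x))$.

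Choose $y\in\operatorname{supp}\alpha$ and $y'\in\operatorname{supp}\beta$ that precede $x$ in the chain. If $y_j=x_j$ for some $j\in S$, all chain points between $y$ and $x$ have that same coordinate. Then $x_j$ is an atom of both marginals, which Lemma 5 excludes. So $y$, and likewise $y'$, is strictly below $x$ in every coordinate of $S$.

Fix rational thresholds and pass to the finite graphs as before. We obtain edges $(p,q)$, $(p',q)$ and $(p,q')$ such that the first label exceeds the other two by a fixed amount throughout $S$. The walk $q',p,q,p'$ rises on $S$, a contradiction. ∎

Let $X$ be the union of all circuits. Divide it into *components* by merging circuits that intersect. Let $X_\alpha$ be the union of the circuits $S$ for which $x_S$ is an atom of $\alpha_S$, and define $X_\beta$ similarly. By Lemmas 5 and 7, these two random sets almost surely partition $X$, and each is a union of components.

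**Lemma 8.** *Almost surely, some point of $\operatorname{supp}\beta$ strictly exceeds $x$ in every coordinate of $X_\alpha$. The same holds with $\alpha$ and $\beta$ exchanged.*

*Proof.* Fix a union $J$ of $k\ge1$ components and work on the event $X_\alpha=J$. Note that $|J|\ge2k$, so $k\le m$.

Every $x_j$ with $j\in J$ is an atom of $\alpha_j$. Given $\alpha$, only countably many vectors $x_J$ have this property, so $x_J$ is almost surely an atom of $\alpha_J$. By Lemma 5, none of these $x_j$ is an atom of $\beta_j$.

Let $T(\beta)$ be the set of $y\in\operatorname{supp}\beta$ with the following two properties.

- **(a)** For every circuit $S\subseteq J$, every $j\in S$ and every $y'\in\operatorname{supp}\beta$, the equality $y'_j=y_j$ implies $y'_S=y_S$.
- **(b)** No point of $\operatorname{supp}\beta$ strictly exceeds $y$ in every coordinate of $J$.

On a chain, a coordinate takes only countably many values more than once, because these values give disjoint nontrivial intervals of coordinate sums. The non-atoms among them form a $\beta_j$-null set. Hence $x$ satisfies (a) almost surely on our event. It remains to show that $\mathbb P[X_\alpha=J,\ x\in T(\beta)]=0$.

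By Lemma 6 and (a), two points of $T(\beta)$ are, on each circuit in $J$, either equal or strictly ordered in all coordinates. This relation propagates through intersecting circuits, so it holds on each component. Map each point to the vector of its $k$ component sums. Two points whose images lie in the same half-open grid cell of side $r$ are then at distance less than $r$ on $J$.

By (b), the image of $T(\beta)$ meets at most one cell on each diagonal of this grid. It therefore meets $O(r^{1-k})$ cells. If $y\in T(\beta)$ has $\beta(U_J(y,r))\le v$, the part of $T(\beta)$ mapped to its cell has $\beta$-mass at most $v$. Thus
$$\mathbb P\big[x\in T(\beta),\ \beta(U_J(x,r))\le v\big]=O(r^{1-k}v).$$
Together with Lemma 5, this gives
$$\mathbb P\big[x\in T(\beta),\ \alpha_J(\{x_J\})>u\big]=O\Big(r^{1-k}v+\sqrt{r^{2k\theta}/(uv)}\Big).$$
Since $\theta>\frac{m-1}{2m}\ge\frac{k-1}{2k}$, we can choose $v=r^a$ with $k-1<a<2k\theta$. Letting $r\to0$ and then $u\to0$ proves the claim. The second assertion is symmetric. ∎

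### C.4 Assembling the biclique

By Lemma 8 and a choice of rational thresholds, there are a fixed partition $X=X_1\cup X_2$, numbers $t_j$ and $\eta>0$ such that the open event
$$x_j<t_j\ \text{ for all }j\in X,\qquad\beta(V_1)>\eta,\qquad\alpha(V_2)>\eta$$
has positive probability. Here $V_i=\{y:y_j>t_j+\eta\text{ for all }j\in X_i\}$, and conditions on an empty set of coordinates are vacuous.

In the finite graphs, this event has mass at least $3\delta$ for some fixed $\delta>0$. Write $\mathcal N(\cdot)$ for neighborhoods in $H$. Remove from the event the edges with
$$\mu(\mathcal N(q))<\delta\,w(H)/\nu(Q_H)\qquad\text{or}\qquad\nu(\mathcal N(p))<\delta\,w(H)/\mu(P_H).$$
Each condition removes mass at most $\delta$.

Let $Y$ be the set of active coordinates outside $X$. It contains no minimal blocked set, so it is not blocked. By Lemma 3, the remaining edges contain a walk with boundedly many steps, from some $q_0$ to some $p_0$, that rises on $Y$. Define
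$$P'=\{p\in\mathcal N(q_0):x(p,q_0)\in V_2\},\qquad Q'=\{q\in\mathcal N(p_0):x(p_0,q)\in V_1\}.$$
These sets satisfy item 2 of Theorem 2, and
$$\mu(P')\nu(Q')\ge\eta^2\delta^2\operatorname{val}(H)\ge\eta^2\delta^2\big(w(H)/w(H^0)\big)^2\operatorname{val}(H^0).$$

For $p\in P'$ and $q\in Q'$, we have
$$q-p=\ell(p,q_0)+(p_0-q_0)+\ell(p_0,q).$$
Every coordinate $j$ of this vector is positive:

- If $j\in Y$, the middle term is non-negative.
- If $j\in X$, one of the two end edges has label above $t_j+\eta$, while all edges of the walk have labels below $t_j$. That end edge outweighs the whole walk.
- If $j$ is not active, the walk $q,p_0,\dots,q_0,p$ has boundedly many steps and cannot rise on $\{j\}$. Hence $q_j>p_j$.

So item 1 also holds, and $\mu(P')\nu(Q')/\operatorname{val}(H^0)$ is bounded away from zero. This contradicts the choice of the sequence and proves Theorem 2. ∎

### C.5 Optimality of the exponent

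Suppose $n$ points and at most $n$ lower orthants have $I\ge n$ incidences and no $K_{k,k}$. Replace coordinates by ranks, and split the vertices into copies of degree at most $\Delta=\lceil I/n\rceil$. Each side then has at most $2n$ vertices.

With unit weights, the sets in Theorem 2 consist of at most $\Delta$ copies of distinct vertices, and one of them has fewer than $k$ elements. Hence $k\Delta\ge I^2/(4n^2K)$, which gives
$$I=O\big(kn(\log n)^{\kappa+\gamma}\big).$$

The single copy $u=0$ in Appendix B.3 is defined for all $m\ge2$. It has $n_0$ points, at most $n_0$ blocks, $n_0D$ incidences and no $K_{2,2}$. Since $D=(\log n_0)^{m-1-o(1)}$, the exponent $\kappa=m-1$ cannot be lowered for even $d\ge4$. For $d=2$, a single edge shows that $\kappa=0$ cannot be lowered.

## Appendix D: Analysis of Algorithm 1

**Proof of Lemma 2.** The game is finite. By the minimax theorem, it suffices to find a good query against any distribution over pairs $(\mathcal A,\mathcal B)$. After reflecting the cube if necessary, we may assume that $\downarrow\!\mathcal A$ covers at least half of $V$ on average.

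Build a dominance graph with $P=V$ and $\mu(p)=1/|V|$. For every pair in the support and every $a\in\mathcal A$, create a vertex of $Q$ at position $a$, weighted by the probability of the pair. For each pair, join each $p\in V\cap\downarrow\!\mathcal A$ to exactly one of that pair's vertices above it. Then $w(E)\ge1/2$ and $\nu(Q)\le N$, so $\operatorname{val}(E)\ge1/(4N)$.

Take $P'$ and $Q'$ from Theorem 2, and let $z$ be the coordinatewise maximum of $P'$. The vertices of $Q'$ have a common neighbor, so they come from different pairs. All of them lie above $z$. Hence $z\in\downarrow\!\mathcal A$ with probability at least $\nu(Q')$, and the expected gain is at least
$$|V|\,\mu(P')\,\nu(Q')\ge|V|/(4KN).\qquad∎$$

**Proof of Theorem 3.** The number of queries is $(I+1)T$, which gives the stated bound.

*Validity.* Rounding a feasible point $z$ upward gives a feasible grid point $g$. Then $\hat\lambda\le\lambda(g)\le s(g)\le s(z)+\epsilon/2$.

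*Progress.* Suppose $N_\tau\le N$. Round the set $\mathcal A$ of a smallest certificate downward to the grid, and round $\mathcal B$ upward. Their orthants still cover $\mathcal G$, the points of $\mathcal A$ remain infeasible, and $s\ge\tau$ on $\mathcal B$. Let $U=\{g:\lambda(g)<\tau\}$. This set only shrinks.

Suppose $|U|<2^{i+1}$ at the start of phase $i$, as is true for $i=I$. While $|U|\ge2^i$, we have $V\subseteq U$. By Lemma 2, each query then removes at least $2^i/(4KN)$ points of $U$ in conditional expectation.

Consider a batch of $\lceil16KN\rceil$ queries. Let $f$ be the conditional probability that $|U|\ge2^i$ still holds at its end. The expected decrease during the batch is at least $4f\cdot2^i$ and at most $2^{i+1}$, so $f\le1/2$. The whole phase therefore fails to reach $|U|<2^i$ with probability at most $1/(4I+4)$. By a union bound, $U$ ends up empty with probability at least $3/4$.

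*Search.* Consider the monotone constraint $c'=\mathbb 1[c\ge1\text{ and }s>s^*+2\epsilon]$. If $N^+\le N$, the run on $(s,c')$ ends with $\hat\lambda\ge s^*+\epsilon$ with probability at least $3/4$. By validity, this never happens on $(s,c)$. The algorithm uses the constraint only through feasibility, so runs with the same seed agree until a solution is queried. A solution is therefore queried with probability at least $3/4$.

*Verification.* Run the algorithm independently with $N=1,2,4,\dots$, and accept as soon as $\hat\lambda\ge\tau$. Once $N\ge|\mathcal G|$, query the entire grid instead, and accept exactly when $\hat\lambda\ge\tau$. Acceptance implies $s^*\ge\tau-\epsilon/2$, and rejection exhibits a feasible point with $s<\tau$. This verifier never errs.

Let $N_0$ be the first power of two that is at least $N_\tau$. The run with parameter $2^jN_0$ is reached with probability at most $4^{-j}$. The expected number of queries is thus $O_{d,\gamma}(N_\tau\Lambda^{1+\kappa+\gamma}\log\Lambda)$. Since $\gamma>0$ is arbitrary, both ratios are at most $\Lambda^{1+\kappa+o(1)}$. ∎
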